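\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\op}{\mathrm{op}}

\title{Bayesian neural network posteriors under Weibull-tail priors:\\ a sparse limit and its exact learning curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hidden units of Bayesian neural networks have Weibull-type tails, and heavy-tailed weight priors often predict better than Gaussian ones. The infinite-width limit cannot explain this, since Weibull-tail weights also lead to a Gaussian process. We determine what the tails do to the posterior. Consider a network of any fixed depth in the standard scaling, with widths proportional to the input dimension $d$ and weights of tail parameter $\beta<2$. With about $d^{\beta/2}$ observations, finitely many weights become macroscopic and all the others act as independent Gaussian noise. The large weights form a deep network that asymptotically minimizes the log-loss plus an $\ell_\beta$ penalty. This gives the evidence and the test loss with exact constants, for arbitrary targets and for the usual activations, ReLU included. On sparse classification tasks, learning starts discontinuously at a critical sample size governed by the tail parameter of the output unit. With Gaussian weights, the same network learns nothing from $d^{1-\eps}$ observations.
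\end{abstract}

\section{Introduction}

A prior on the weights of a neural network matters through the predictions it leads to. For deep nonlinear networks much is known about the prior, and far less about the posterior.

At infinite width the prior is a Gaussian process \citep{neal,lee,matthews}. This remains true for non-Gaussian weights with finite moments \citep{hanin,bala,celli}. For a fixed data set the posterior converges as well \citep{hron}. The limit has fixed features, which is thought to be why finite networks can outperform it \citep{aitchison}.

Finite networks differ from the limit in their tails. After the upper bounds of \citet{vlad19}, \citet{vlad21} proved that if the weights of layer $k$ have tail parameter $\beta_k$, then ReLU pre-activations of layer $\ell$ have tail parameter $(1/\beta_1+\dots+1/\beta_\ell)^{-1}$. In view of the experiments of \citet{fortuin}, they suggested that heavy tails benefit inference. Their theorem concerns the prior at one input. It leaves open how much data the tails need in order to matter, and what the network then learns.

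We answer both questions in a high-dimensional regime. A symmetric random variable $w$ is \emph{Weibull-tail} with parameter $\beta$ if
\begin{equation}\label{eq:wt}
\Lambda(t):=-\log\PP(|w|\ge t)=t^\beta l(t),\qquad l\text{ slowly varying}.
\end{equation}
Laplace weights have $\beta=1$. In a layer with about $d$ inputs, one weight affects a unit macroscopically once it has size $\sqrt d$. This costs about $N=\Lambda(\sqrt d)$ in prior log-probability, which $n\asymp N$ observations can pay. For $\beta<2$, this is much less than the cost $d$ of moving a whole row of weights.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item We attach to each network a \emph{skeleton}, a finite network with noisy units made of its largest weights. Every distribution whose density with respect to the prior is at most $e^{O(N)}$ predicts like the mixture of its skeletons (Section~\ref{sec:skeleton}).
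\item For $n\sim\alpha N$ we obtain the evidence, the posterior and the learning curve from one variational problem. For sparse targets we deduce a discontinuous transition and a polynomial advantage over Gaussian priors (Section~\ref{sec:posterior}). Related work and perspectives are discussed in Sections~\ref{sec:comparison} and~\ref{sec:future}.
\end{itemize}

\section{Weibull-tail networks and their skeletons}\label{sec:skeleton}

Fix a number $L\ge1$ of hidden layers. The widths are $H_0=d,H_1,\dots,H_L$ and $H_{L+1}=1$. All limits are as $d\to\infty$, with $H_\ell/d\to\eta_\ell\in(0,\infty)$ for $0\le\ell\le L$. Starting from $h^{(0)}=x$, set
\begin{equation}\label{eq:net}
g^{(\ell)}=A^{(\ell)}h^{(\ell-1)}+b^{(\ell)},\qquad h^{(\ell)}=\phi(g^{(\ell)}),\qquad A^{(\ell)}=W^{(\ell)}/\sqrt{H_{\ell-1}}.
\end{equation}
We write $\omega=(W,b)$ and $f_\omega=g^{(L+1)}$. Under the prior $\Pi$ all parameters are independent. The biases are $\mathcal N(0,\sigma_b^2)$ with $\sigma_b>0$. The weights have a fixed symmetric law of variance $\sigma_w^2$ that satisfies \eqref{eq:wt} with $\beta\in(0,2)$. No density is needed. We put
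\[
N=\Lambda(\sqrt d)=d^{\beta/2+o(1)}.
\]
The activation $\phi$ is Lipschitz, it is differentiable outside a compact set, and $\phi'$ has limits at $\pm\infty$. This covers ReLU, PReLU, ELU, softplus, GELU and tanh.

An observation $(x,y)$ has a law $P_d$. The symbol $\E$ and the norms $\|\cdot\|_q$ refer to a fresh observation, and to the noise $\xi$ introduced below, with networks and training data held fixed. We assume $\E x=0$, $\E|x|^2/d\to1$, and
\begin{equation}\label{eq:conc}
\|u(x)-\E u(x)\|_4\le C_0\quad\text{for every 1-Lipschitz }u:\R^d\to\R.
\end{equation}
Condition \eqref{eq:conc} follows from a dimension-free Poincar\'e inequality. It holds for correlated Gaussian vectors with bounded spectrum and for their Lipschitz images, a data model used by \citet{seddik}. The likelihood is one of the following.
\begin{itemize}
\item Logistic: $p(y|f)=(1+e^{-yf})^{-1}$, where each label $y=\pm1$ has probability at least $c_0$.
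\item Gaussian: $p(y|f)=e^{-(y-f)^2/2\sigma^2}$, without the normalizing constant, where $\E y^4\le C_0$.
\end{itemize}
The constants $C_0$ and $c_0>0$ do not depend on $d$. \emph{Nothing is assumed about how $y$ depends on $x$.} The \emph{risk} of a predictor $q(x,y)$ is $R(q)=-\E\log q$, and we write $p_\omega(x,y)=p(y|f_\omega(x))$.

Define $c_1=\sigma_b^2$, $s_1=\sigma_w$ and
\begin{equation}\label{eq:rec}
c_{\ell+1}=\sigma_b^2+\sigma_w^2\int\phi(t)\phi(t')\dd\gamma_\ell,\qquad
s_{\ell+1}^2=\frac{\sigma_w^2}{2}\int(\phi(t)-\phi(t'))^2\dd\gamma_\ell,
\end{equation}
where $\gamma_\ell$ is the centered Gaussian law on $\R^2$ with variances $c_\ell+s_\ell^2$ and covariance $c_\ell$. This is the Gaussian process kernel recursion for two orthogonal inputs.

\begin{definition}[Noisy network]
A noisy network $\theta$ consists of matrices $\Theta^{(\ell)}$ and bias vectors $a^{(\ell)}$, $1\le\ell\le L+1$, with $d$ inputs, one output and arbitrary finite hidden widths. It computes
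\[
G^{(1)}=\Theta^{(1)}x+a^{(1)}+\xi^{(1)},\qquad G^{(\ell)}=\Theta^{(\ell)}\phi(G^{(\ell-1)})+a^{(\ell)}+\xi^{(\ell)},
\]
with independent noises $\xi^{(\ell)}\sim\mathcal N(0,s_\ell^2I)$. Its output is $F_\theta(x,\xi)=G^{(L+1)}$. Its predictor and its cost are
\[
p_\theta(x,y)=\E_\xi\,p(y|F_\theta(x,\xi)),\qquad
J(\theta)=\sum_{\ell=1}^{L+1}\eta_{\ell-1}^{\beta/2}\sum_{u,v}|\Theta^{(\ell)}_{uv}|^\beta.
\]
\end{definition}

These are nonlinear Gaussian belief networks in the sense of \citet{frey}, with prescribed noise levels. We call a nonzero weight an \emph{edge}. A unit is \emph{active} if it is the output or an endpoint of an edge. The other units play no role in $F_\theta$.

\begin{definition}[Skeleton]
For $\delta>0$, the skeleton $\theta_\delta(\omega)$ is the noisy network with
\[
\Theta^{(\ell)}_{uv}=A^{(\ell)}_{uv}\one\{|A^{(\ell)}_{uv}|>\delta\},\qquad
a^{(\ell)}=b^{(\ell)}+(A^{(\ell)}-\Theta^{(\ell)})\,\E h^{(\ell-1)}.
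\]
\end{definition}

Thus we prune by magnitude, add the mean contribution of the pruned weights to the biases, and replace their fluctuations by noise. A typical draw from the prior has a skeleton without edges. The next theorem shows that pruning preserves predictions under every distribution that $O(N)$ observations can lead to.

\begin{thm}[Skeletons determine predictions]\label{thm:skeleton}
Let $K,\rho>0$. For every sufficiently small $\delta>0$ and all large $d$, every probability measure $Q\le e^{KN}\Pi$ satisfies
\[
\Big\|\int\big(p_\omega-p_{\theta_\delta(\omega)}\big)\dd Q(\omega)\Big\|_2\le\rho.
\]
Moreover, $\Pi\big(|\E f_\omega-\E F_{\theta_\delta(\omega)}|>1\big)\le e^{-KN}$.
\end{thm}

All proofs are in the appendices.

\section{Bayesian neural network posteriors}\label{sec:posterior}

Given independent observations $z_i=(x_i,y_i)$ from $P_d$, the evidence, the posterior and the posterior predictive are
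\[
Z_n=\int\prod_{i\le n}p_\omega(z_i)\dd\Pi,\qquad
\dd\Pi_n=Z_n^{-1}\prod_{i\le n}p_\omega(z_i)\dd\Pi,\qquad
\hat p_n=\int p_\omega\dd\Pi_n.
\]
They are governed by the concave function
\begin{equation}\label{eq:var}
\Phi_d(\alpha)=\inf_\theta\big\{\alpha R(p_\theta)+J(\theta)\big\},
\end{equation}
where $\theta$ ranges over noisy networks. An \emph{$\eps$-minimizer} is a $\theta$ whose objective is at most $\Phi_d(\alpha)+\eps$.

\begin{thm}[The posterior is a sparse noisy network]\label{thm:main}
Let $n/N\to\alpha\in(0,\infty)$.
\begin{enumerate}
\item[(i)] \emph{Evidence.} $-N^{-1}\log Z_n-\Phi_d(\alpha)\to0$ in probability.
\item[(ii)] \emph{Posterior.} For every $\eps\in(0,1)$ and every sufficiently small $\delta>0$, with probability tending to one,
\[
\Pi_n\big(\theta_\delta(\omega)\text{ is an $\eps$-minimizer}\big)\ge1-e^{-\eps N/2},\qquad
\Big\|\hat p_n-\int p_{\theta_\delta(\omega)}\dd\Pi_n\Big\|_2\le\eps.
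\]
These skeletons have $O(\delta^{-\beta})$ edges, uniformly in $d$.
\item[(iii)] \emph{Learning curve.} If $\Phi_d\to\Phi$ pointwise and $\Phi$ is differentiable at $\alpha$, then
\[
R(\hat p_n)\to\Phi'(\alpha)\quad\text{in probability.}
\]
\end{enumerate}
\end{thm}

By concavity, (iii) excludes at most countably many values of $\alpha$. At the other values, the risks of $\eps$-minimizers also approach $\Phi'(\alpha)$ as $\eps\to0$. So the skeleton of a single posterior draw, which keeps a bounded number of the $\asymp d^2$ weights, predicts as well as the full Bayesian average up to an arbitrarily small error.

To illustrate the theorem, take ReLU, the logistic likelihood, $x\sim\mathcal N(0,I_d)$ and $\eta_1=\dots=\eta_L=\eta\ge1$. Let the law of $y$ given $x$ be a fixed function of the first $k$ coordinates. Write $R_0$ for the entropy of $y$ and $R_*$ for its conditional entropy given $x$, and assume $R_*<R_0$. One example is the parity $y=\operatorname{sign}(x_1\cdots x_k)$. Finally, let
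\[
\beta_*=\beta/(L+1),
\]
which is the tail parameter that \citet{vlad21} found for the output unit.

\begin{cor}[Discontinuous onset of learning]\label{cor:transition}
In this setting $\Phi_d=\Phi$ does not depend on $d\ge k$. Put
\[
\alpha_c=\inf\Big\{\frac{J(\theta)}{R_0-R(p_\theta)}:R(p_\theta)<R_0\Big\}.
\]
There are constants $c,C,\Gamma_0>0$, independent of $\eta$, such that:
\begin{enumerate}
\item[(i)] $c\,\eta^{L\beta_*/2}\le\alpha_c\le C\eta^{L\beta_*/2}$;
\item[(ii)] $\Phi'=R_0$ on $(0,\alpha_c)$, and $\Phi'\le R_0-\Gamma_0$ wherever it exists on $(\alpha_c,\infty)$;
\item[(iii)] $\Phi'(\alpha)\to R_*$ as $\alpha\to\infty$.
\end{enumerate}
\end{cor}

In terms of the hidden width $H=\eta d$, the critical sample size is
\[
n_c=\alpha_cN\asymp(dH^L)^{\beta_*/2}\,l(\sqrt d).
\]
The tail parameter of the output unit is therefore a sample complexity exponent. It also explains the jump, which comes from $\beta_*<1$. With Laplace weights, $O(\sqrt d)$ observations bring the test loss on a parity below any fixed level. Gaussian weights need polynomially more.

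\begin{prop}[Gaussian weights]\label{prop:gauss}
In the setting of Section~\ref{sec:skeleton}, take Gaussian weights and the logistic likelihood, and let $R_0$ be the entropy of $y$. If $n\le d^{1-\eps}$ for some $\eps\in(0,1)$, then $R(\hat p_n)\ge R_0-o_{\PP}(1)$.
\end{prop}

For isotropic inputs this reflects the known weakness of rotation-invariant learners on sparse targets \citep{ng}.

\section{Comparison with other descriptions}\label{sec:comparison}

\subsection{Unit tails and contraction rates}

\citet{vlad19} interpret heavy unit tails as a sparsity-inducing penalty on the posterior mode. Theorem~\ref{thm:main} shows that an $\ell_\beta$ penalty governs the whole posterior. It also identifies what the mode leaves out: the small weights remain, and they inject the noise \eqref{eq:rec} into every unit.

\citet{castillo} prove adaptive contraction rates for deep networks with polynomial tails. \citet{agapiou} show that rates for series priors and shallow networks improve as the Weibull parameter decreases. These results use small prior scales and give orders of magnitude. We keep the standard scaling and obtain the limit itself.

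\subsection{Exact descriptions of the posterior}

Rigorous exact results are available for deep linear networks \citep{zlokapa} and for deep teacher--student models in a regime where they reduce to generalized linear models \citep{camilli}. Large deviations give variational principles for wide Gaussian networks on a fixed data set \citep{andreis,papa}. Statistical physics supplies kernel renormalization \citep{pacelli} and scaling arguments for sample complexity \citep{rubin}. We are not aware of an earlier proof of an exact learning curve for a deep Bayesian network in a regime where it learns nonlinear features.

Two works on Gaussian weights are closest in spirit. \citet{baglioni} describe a few condensed units on top of a Gaussian bulk. They treat one hidden layer with $n\asymp H$, by an approximate closure and by replicas, and list deep networks as an open direction. \citet{vaintrob} compress mean-field networks by keeping active directions and replacing the others by fresh noise, and thereby characterize polynomial learnability. In our setting the objects that condense are single weights, and they do so at $n\ll H$.

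Our proof borrows two ideas. The split of a Weibull-tail matrix into a bulk and a few large entries comes from the large deviations of Wigner matrices \citep{bordenave,augeri}. The Gaussian noise is an instance of the fact that most projections of a high-dimensional vector are nearly Gaussian \citep{sudakov,diaconis}. We establish this for two independent networks at once, outside events too rare for the posterior to reach.

\section{Future applications}\label{sec:future}

\paragraph{Cold posteriors.}
\citet{wenzel} observed that tempering can improve prediction. For weight densities proportional to $e^{-|w|^\beta}$ and a Gaussian likelihood, a posterior tempered at a fixed temperature is again of the form treated here. Cooling shrinks $\sigma$, $\sigma_w$ and $\sigma_b$ and preserves the form of the penalty. The best temperature can thus be studied within \eqref{eq:var}.

\paragraph{Signal propagation.}
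The variance $s_\ell^2$ is the gap between the diagonal and off-diagonal terms in the recursion of \citet{poole}. Theorem~\ref{thm:main} gives this gap a meaning after training: it is the noise that a learned feature of layer $\ell$ must overcome.

\paragraph{Limits of the result.}
We treat $n\ll d$, proportional widths and independent weights. The exact constants use the Weibull-tail property \eqref{eq:wt}, which is stronger than the two-sided bounds defining generalized Weibull tails. Problem \eqref{eq:var} is not convex, and we make no claim about sampling efficiently from the posterior.

\section{Conclusion}

With Weibull-tail weights heavier than Gaussian, a wide deep network can learn features from about $d^{\beta/2}$ observations. Its posterior then performs $\ell_\beta$-penalized likelihood maximization over finite noisy networks. The tail of the prior sets the penalty and its variance sets the noise.

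\appendix

\section{Regular variation and large weights}

Constants $C$ may depend on the model and on $K$. They do not depend on $d$ or, unless stated otherwise, on $\delta$. A sequence of events is \emph{negligible} if for every $K$ its probability is eventually below $e^{-KN}$. Since $\beta<2$, a bound $Ce^{-d/(\log d)^C}$ suffices.

We say that $X_d\to0$ \emph{overwhelmingly} if $\{|X_d|>\eps\}$ is negligible for each $\eps>0$. By a diagonal argument, $\{|X_d|>\eps_d\}$ is then negligible for some $\eps_d\to0$. To prove a conditional statement of this kind uniformly, it is enough to treat an arbitrary deterministic sequence of admissible values of the conditioning variables.

We use three published facts.
\begin{itemize}
\item $\Lambda(at)/\Lambda(t)\to a^\beta$, uniformly for $a$ in compact subsets of $(0,\infty)$. For $\beta'>\beta$ and large $t\le t'$, Potter's bound gives $\Lambda(t')/\Lambda(t)\le2(t'/t)^{\beta'}$ \citep[Theorems 1.5.2 and 1.5.6]{bingham}.
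\item If $X$ has independent coordinates in $[-r,r]$ and $\Psi$ is convex and $\lambda$-Lipschitz on this cube, then $\PP(|\Psi(X)-\EE\Psi(X)|>t)\le Ce^{-ct^2/(r\lambda)^2}$ \citep{talagrand}.
\item A matrix with $O(d)$ rows and columns, and with independent centered entries of fourth moment $O(d^{-2})$, has expected operator norm $O(1)$ \citep{latala}.
\end{itemize}

Fix $\beta'\in(\beta,2)$ and $T=(\log d)^{2/\beta}$, so that $\Lambda(T)/\log d\to\infty$. Summing over all layers, put
\[
\Sigma=\sum\Lambda(|W_{uv}|)\one\{|W_{uv}|>T\}.
\]
Let $V^{(\ell)}$ consist of the entries of $A^{(\ell)}$ for which $|W_{uv}|>T$, with zeros elsewhere. Let $U^{(\ell)}$ be obtained from $A^{(\ell)}$ by replacing those raw weights with independent draws from the law of $w$ given $|w|\le T$. The entries of $U^{(\ell)}$ are i.i.d., symmetric and bounded by $T/\sqrt{H_{\ell-1}}$. The family $U$ is independent of $V$, and $A$ is a function of $(U,V)$. For large $d$, the skeleton weights $\Theta$ are a function of $V$. Define $\Delta$ by
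\[
A=\Theta+U+\Delta.
\]

\begin{lm}\label{lm:weights}
Fix $K,\delta>0$ and $\eps\in(0,1)$. The following hold for large $d$.
\begin{enumerate}
\item[(i)] $\Pi(\Sigma\ge t)\le2e^{-(1-\eps)t}$ for all $t\ge0$.
\item[(ii)] If $\Sigma\le KN$, then $V$ has at most $N$ nonzero entries, the skeleton has at most $C\delta^{-\beta'}$ edges, and
\[
\|V^{(\ell)}\|_F\le C,\qquad\|\Delta^{(\ell)}\|_F\le C\delta^{1-\beta'/2},\qquad J(\theta_\delta)\le\Sigma/N+o(1).
\]
\item[(iii)] Outside a negligible event, $\|U^{(\ell)}\|_\op\le C$ and $|b^{(\ell)}|\le C\sqrt d$.
\end{enumerate}
\end{lm}

\begin{proof}
(i) The variable $Y=\Lambda(|w|)$ satisfies $\PP(Y\ge t)\le e^{-t}$. Hence
\[
\EE\exp\big((1-\eps)Y\one\{|w|>T\}\big)\le1+\eps^{-1}e^{-\eps\Lambda(T)}.
\]
There are $O(d^2)$ weights, so $\EE e^{(1-\eps)\Sigma}\le2$. Apply Markov's inequality.

(ii) There are at most $KN/\Lambda(T)\le N$ nonzero entries. At most $K$ raw weights exceed $\sqrt d$, and they are bounded by $C\sqrt d$ by regular variation. For $T<|W_{uv}|\le\sqrt d$, Potter's bound gives $(|W_{uv}|/\sqrt d)^{\beta'}\le2\Lambda(|W_{uv}|)/N$. Thus $\sum|V_{uv}|^{\beta'}\le C$. This bounds the number of edges and $\|V\|_F$, and it gives $\|V-\Theta\|_F^2\le C\delta^{2-\beta'}$. The matrix $\Delta-(V-\Theta)$ is $-U$ restricted to the support of $V$, so its Frobenius norm is at most $CT\sqrt{N/d}\to0$. The bound on $J$ follows from the uniform convergence of $\Lambda(a\sqrt{H_{\ell-1}})/N$ to $\eta_{\ell-1}^{\beta/2}a^\beta$ for $a\in[\delta,C]$.

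(iii) Combine Lata\l a's bound with convex concentration for $U$, and use Gaussian concentration for $b$.
\end{proof}

Let $\Omega_K$ be the set of networks with $\Sigma\le KN$, $\|A^{(\ell)}\|_\op\le C$ and $|b^{(\ell)}|\le C\sqrt d$ for all $\ell$. For a suitable $C$ and large $d$, the lemma gives $\Pi(\Omega_K^c)\le e^{-KN/2}$. On $\Omega_K$, the maps $x\mapsto h^{(\ell)}(x)$ and $f_\omega$ are $C$-Lipschitz.

\section{Skeleton properties}

Write $\hat h=h-\E h$. If $h$ is $C$-Lipschitz, then \eqref{eq:conc} gives
\begin{equation}\label{eq:proj}
\|e\cdot\hat h\|_4\le C|e|\quad\text{for every vector }e.
\end{equation}
We first show that the large weights do not disturb the recursion \eqref{eq:rec}.

\begin{lm}\label{lm:bulk}
Condition on any $V$ with $\Sigma\le KN$. For $0\le\ell\le L$, we have $\sigma_w^2\,\E|\hat h^{(\ell)}|^2/H_\ell\to s_{\ell+1}^2$ overwhelmingly.
\end{lm}

\begin{proof}
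The case $\ell=0$ is an assumption. For $\ell\ge1$, let $\nu_\ell$ be the law of $(g_u^{(\ell)}(x),g_u^{(\ell)}(x'))$ for a fixed network, a uniform unit $u$ and independent inputs $x,x'$. Since
\[
\E|\hat h^{(\ell)}|^2/H_\ell=\tfrac12\int(\phi(t)-\phi(t'))^2\dd\nu_\ell,
\]
it suffices to prove that the Wasserstein distance $\mathcal W_2(\nu_\ell,\gamma_\ell)$ tends to zero overwhelmingly.

We argue by induction, writing $h=h^{(\ell-1)}$ and $H=H_{\ell-1}$. Condition on the earlier layers. We may assume that $h$ is $C$-Lipschitz and, if $\ell\ge2$, that $\mathcal W_2(\nu_{\ell-1},\gamma_{\ell-1})\to0$. Then:
\begin{enumerate}
\item[(a)] the variables $h_v(x)^2$, with $v$ uniform, are uniformly integrable;
\item[(b)] $\sigma_b^2+\sigma_w^2\E|h|^2/H\to c_\ell+s_\ell^2$ and $\sigma_b^2+\sigma_w^2|\E h|^2/H\to c_\ell$.
\end{enumerate}
For $\ell=1$, both follow from the assumptions on $x$.

Let $\tilde g=U^{(\ell)}h+b^{(\ell)}$. The matrix $A^{(\ell)}-U^{(\ell)}$ has bounded norm and at most $N=o(d)$ nonzero columns. By (a), $\E|g^{(\ell)}-\tilde g|^2=o(d)$. We may therefore replace $g^{(\ell)}$ by $\tilde g$, whose coordinates are i.i.d.\ random functions.

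By \eqref{eq:conc}, $|h(x)|/\sqrt H$ and $|h(x)-h(x')|/\sqrt H$ have variance $O(1/d)$. So the Gram matrix of $h(x)/\sqrt H$ and $h(x')/\sqrt H$ converges in probability to the limit determined by (b). By (a), $\max_v|h_v(x)|/\sqrt H\to0$ in probability. Lyapunov's theorem, applied given $(x,x')$, shows that the law of $(\tilde g_u(x),\tilde g_u(x'))$, averaged also over $(U_u,b_u)$, tends weakly to $\gamma_\ell$. Its second moments converge by (b).

For bounded continuous $\psi$, Hoeffding's inequality shows that the average over $u$ of $\E\psi(\tilde g_u(x),\tilde g_u(x'))$ concentrates overwhelmingly. The variables $\E\tilde g_u^2$ have sub-exponential norm at most $C(1+T^2\E|h|^2/H)\le CT^2$, so Bernstein's inequality gives the same for their average. Weak convergence together with convergence of second moments is convergence in $\mathcal W_2$. Hence finitely many such estimates place the empirical law in any prescribed $\mathcal W_2$-ball around $\gamma_\ell$.
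\end{proof}

\begin{lm}\label{lm:row}
Let $h:\R^d\to\R^H$, $H=H_{\ell-1}$, be deterministic and $C$-Lipschitz, with $\sigma_w^2\E|\hat h|^2/H\to s^2$. Let $\chi(x,y)$ be a deterministic complex function with $|\chi|\le1$, and let $U_u$ be a row of $U^{(\ell)}$. For fixed $t\in\R$,
\[
\E\big[\chi\,e^{itU_u\cdot\hat h}\big]-e^{-t^2s^2/2}\,\E\chi\to0\quad\text{overwhelmingly.}
\]
\end{lm}

\begin{proof}
The truncated weights are symmetric, with variance $\sigma_T^2\to\sigma_w^2$ and bounded fourth moment. Comparing factors one at a time gives, for each $x$,
\[
\big|\EE e^{itU_u\cdot\hat h}-e^{-t^2\sigma_T^2|\hat h|^2/2H}\big|\le Ct^4H^{-2}\sum_v\hat h_v^4.
\]
By \eqref{eq:proj}, the right side has mean $O(1/d)$. By \eqref{eq:conc}, $\sigma_w^2|\hat h|^2/H\to s^2$ in probability. So the quantity in the statement has mean $o(1)$ with respect to $U_u$.

Let $\Psi(e)$ be the real or imaginary part of $\E[\chi e^{ite\cdot\hat h}]$. By \eqref{eq:proj}, its gradient and the operator norm of its Hessian are bounded by a constant $C_t$. Thus $\Psi$ is the difference of the convex functions $\Psi+C_t|e|^2$ and $C_t|e|^2$. Both are $O(T)$-Lipschitz on $[-T/\sqrt H,T/\sqrt H]^H$. By convex concentration, a deviation of $\Psi(U_u)$ by a fixed amount from its mean has probability at most $Ce^{-cd/T^4}$, which is negligible.
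\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:skeleton}]
Draw independent networks $\omega,\omega'$ from $\Pi$, together with their auxiliary matrices. Outside an event of probability $2e^{-5KN/2}$ we have $\Sigma,\Sigma'\le5KN$. Condition on such $V,V'$. This fixes the edges of the skeletons $\theta,\theta'$. Let $I$ be the set of inputs used by either skeleton, and let $S,S'$ be their active non-input units. The sizes of these sets are bounded in terms of $\delta$. Outside a negligible event, both networks lie in $\Omega_{5K}$.

\emph{(i) An exact representation.} Put $\zeta^{(\ell)}=U^{(\ell)}\hat h^{(\ell-1)}$ and $r^{(\ell)}=\Delta^{(\ell)}\hat h^{(\ell-1)}$. By the definition of the skeleton,
\[
g^{(\ell)}=\Theta^{(\ell)}h^{(\ell-1)}+a^{(\ell)}+\zeta^{(\ell)}+r^{(\ell)}.
\]
That is, $f_\omega(x)=F_\theta(x,\zeta(x)+r(x))$. Since $\|\Theta^{(\ell)}\|_F\le C$, the map $F_\theta$ is $C$-Lipschitz in its two arguments, whatever the biases. Applying \eqref{eq:proj} to each row of $\Delta^{(\ell)}$ gives $\E|r^{(\ell)}|^2\le C\|\Delta^{(\ell)}\|_F^2$. Hence
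\begin{equation}\label{eq:repr}
\|f_\omega(x)-F_\theta(x,\zeta(x))\|_2\le C\delta^{1-\beta'/2}.
\end{equation}

\emph{(ii) The pruned weights give independent noise.} With both networks fixed, compare the laws of
\[
X=(y,x_I,\zeta_S(x),\zeta'_{S'}(x))\quad\text{and}\quad X^*=(y,x_I,\xi_S,\xi'_{S'}),
\]
where $\xi,\xi'$ are independent noises. Order $S$ by increasing layer, and then $S'$ in the same way. For each unit $u$, its row of $U$ or $U'$ is independent of the activations it multiplies and of the functions $\zeta$ of the preceding units.

Fix a frequency for the characteristic function of $X$. Starting from the last unit, Lemmas~\ref{lm:bulk} and~\ref{lm:row} let us replace each factor $e^{it\zeta_u}$ by the corresponding $e^{-t^2s_\ell^2/2}$, with $\chi$ the product of the preceding factors. So at this frequency, the difference of the characteristic functions of $X$ and $X^*$ tends to zero overwhelmingly.

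For fixed $\delta$, both vectors have bounded dimension and bounded second moments. Such laws form a $\mathcal W_1$-compact set, on which characteristic functions are continuous and separate points. Finitely many frequencies therefore control $\mathcal W_1$ to any given accuracy. It follows that $\mathcal W_1(X,X^*)\to0$ overwhelmingly. With \eqref{eq:repr} and small $\delta$, this proves the assertion on $\E f_\omega$.

\emph{(iii) Conclusion.} Let $D_\omega=p_\omega-p_\theta$, and consider
\[
\big(p(y|F_\theta(x,\xi))-p_\theta(x,y)\big)\big(p(y|F_{\theta'}(x,\xi'))-p_{\theta'}(x,y)\big).
\]
This is a bounded $C$-Lipschitz function of $X^*$. Its mean is zero, since its factors are independent and centered given $(x,y)$. By \eqref{eq:repr}, its value at $X$ differs from $D_\omega D_{\omega'}$ by at most $C\delta^{1-\beta'/2}$ in $L^1$. For small $\delta$ and large $d$ we obtain
\[
(\Pi\otimes\Pi)\big(|\E D_\omega D_{\omega'}|>\rho^2/2\big)\le3e^{-5KN/2}.
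\]
Since $|D_\omega|\le1$, every $Q\le e^{KN}\Pi$ satisfies
\[
\Big\|\int D_\omega\dd Q\Big\|_2^2=\iint\E D_\omega D_{\omega'}\dd Q\dd Q\le\rho^2/2+3e^{-KN/2}\le\rho^2.\qedhere
\]
\end{proof}

\section{Posterior properties}

For $0\le\tau\le1/2$, put $R^\tau(q)=-\E\log(q+\tau)$. For $\tau>0$,
\begin{equation}\label{eq:lip}
|R^\tau(q)-R^\tau(q')|\le\|q-q'\|_2/\tau.
\end{equation}
Let $\mathcal C(M)$ be the class of mixtures $q=\int p(y|F(x))\,\lambda(\mathrm dF)$ with $\int\E F^4\,\lambda(\mathrm dF)\le M$. By Gaussian concentration and conditioning on $x$, \eqref{eq:conc} extends to Lipschitz functions of $(x,\xi)$, whatever the dimension of $\xi$.

\begin{lm}\label{lm:risk}
\begin{enumerate}
\item[(i)] If $q\in\mathcal C(M)$, then $\|\log q\|_2\le C_M$ and $0\le R(q)-R^\tau(q)\le C_M/\log(1/\tau)$. So $R$ is uniformly continuous on $\mathcal C(M)$ for $\|\cdot\|_2$, uniformly in $d$.
\item[(ii)] For each $K$ there are $\tau_0>0$ and $M$ with the following property. If $J(\theta)\le K$ and $R^\tau(p_\theta)\le K$ for some $\tau\in[0,\tau_0]$, then $\E F_\theta^4\le M$.
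\end{enumerate}
\end{lm}

\begin{proof}
(i) Jensen's inequality gives $0\le-\log q\le C(1+y^2+\int F^2\dd\lambda)$, which proves the first bound. The second follows from
\[
\log(1+\tau/q)\le\sqrt\tau+\log(2/q)\one\{q<\sqrt\tau\}.
\]
Continuity then follows from \eqref{eq:lip}.

(ii) As $\beta<2$, we have $\|\Theta^{(\ell)}\|_F\le CJ(\theta)^{1/\beta}$. So $F_\theta$ is $C$-Lipschitz and $\|F_\theta-m\|_4\le C$, where $m=\E F_\theta$. As $|m|\to\infty$, $p_\theta$ tends to zero in probability on the event $\{ym<0\}$ in the logistic case. In the Gaussian case it does so everywhere, and we may take $c_0=1$. Thus, uniformly in $\theta$ and $d$,
\[
R^\tau(p_\theta)\ge R^{\tau_0}(p_\theta)\ge c_0\log(1/\tau_0)-\log2-o(1).
\]
For small $\tau_0$ this exceeds $K$, so $m$ is bounded.
\end{proof}

From now on, fix $K\ge2+\sup_d\Phi_d(\alpha)$. The supremum is finite, as the network with no edges and zero bias shows.

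\begin{lm}\label{lm:finite}
For each $\eps\in(0,1)$ there are $\delta_1>0$ and $M_1$ such that, for every $d$, some $\eps$-minimizer has all its edges larger than $\delta_1$ in modulus and all its biases bounded by $M_1$.
\end{lm}

\begin{proof}
Start from an $\eps/3$-minimizer. Its activations are $C$-Lipschitz in $(x,\xi)$, and $\E F_\theta^4$ is bounded by Lemma~\ref{lm:risk}(ii). Delete the weights of modulus at most $\delta_1$ and add their mean contributions to the biases. As in \eqref{eq:repr}, the output changes by at most $C\delta_1^{1-\beta/2}$ in $L^2$. Discard the inactive units. A bounded number of units remain.

Let $m_u$ be the value of $G_u$ at $(x,\xi)=(0,0)$, and put $\phi_m(t)=\phi(m+t)-\phi(m)$. Beyond the first layer,
\[
G_u-m_u=\sum_v\Theta_{uv}\,\phi_{m_v}(G_v-m_v)+\xi_u.
\]
We may use the $m_u$ as parameters in place of the biases. The variables $G_u-m_u$ have bounded fourth moments, so the output parameter is bounded. Clip the hidden $m_v$ to $[-M',M']$. This changes $\phi_{m_v}(t)$ by at most $C|t|$. Because $\phi'$ has limits at $\pm\infty$, the change tends to zero as $M'\to\infty$, uniformly in $m_v$ and for bounded $t$. So the output changes arbitrarily little in $L^2$, and the biases are now bounded.

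Neither step increases $J$. The outputs stay $C$-Lipschitz with bounded mean, so their predictors lie in one class $\mathcal C(M)$. By Lemma~\ref{lm:risk}(i), each step changes the objective by at most $\eps/3$ if $\delta_1$ is small and $M'$ is then large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho>0$, to be chosen. Let $\delta$ be small enough for Theorem~\ref{thm:skeleton} with parameters $2K$ and $\rho$, and put
\[
\Omega=\Omega_{4K}\cap\{|\E f_\omega-\E F_{\theta_\delta(\omega)}|\le1\},\qquad\text{so that}\quad\Pi(\Omega^c)\le e^{-KN}.
\]
For a set $B$ of positive prior mass, define
\[
Z_i(B)=\int_B\prod_{j\le i}p_\omega(z_j)\dd\Pi,\qquad q_{B,i}=\int p_\omega\dd\Pi_i(\omega\,|\,B).
\]
Then $Z_i(B)$ is nonincreasing in $i$, and
\begin{equation}\label{eq:chain}
\log Z_i(B)=\log\Pi(B)+\sum_{j\le i}\log q_{B,j-1}(z_j).
\end{equation}
Since $p\le1$, we have $\Pi_i(\cdot|B)\le\Pi/Z_i(B)$. Suppose that $\|p_{\theta_\delta(\omega)}-p_B\|_2\le\rho$ on $B$ for some predictor $p_B$. Then Theorem~\ref{thm:skeleton} gives
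\begin{equation}\label{eq:cell}
Z_i(B)\ge e^{-KN}\quad\Longrightarrow\quad\|q_{B,i}-p_B\|_2\le2\rho.
\end{equation}

\emph{Step 1: upper bound.} Let $\mathcal G$ be the part of $\Omega$ where the skeleton is an $\eps$-minimizer. On $\Omega$, the skeleton has boundedly many edges, bounded weights and biases of size $O(\sqrt d)$. Partition $\Omega$ into cells according to membership in $\mathcal G$, the set of edges, and the weights and active biases rounded to multiples of $1/d$. For fixed $\delta$ there are $d^{O(1)}=e^{o(N)}$ cells. They do not depend on the data.

Choose a representative skeleton $\theta_B$ in each cell, and put $p_B=p_{\theta_B}$. Within a cell, the outputs $F_\theta$ differ by $O(d^{-1/2})$ in $L^2$, so \eqref{eq:cell} applies. Fix $\kappa>0$. By Lemma~\ref{lm:weights}, for large $d$ and all cells,
\[
J(\theta_B)\le4K+1,\qquad\log\Pi(B)\le-N(J(\theta_B)-\kappa).
\]
By Lemma~\ref{lm:risk}, there is $\tau>0$, independent of $\delta$, such that $R^\tau(p_B)\ge\min\{R(p_B),K/\alpha\}-\kappa$ for every cell. Take $\rho\le\kappa\tau$.

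The variables $\log(q_{B,j-1}(z_j)+\tau)+R^\tau(q_{B,j-1})$ are bounded martingale differences. By Azuma's inequality and a union bound, with probability tending to one their sum over $j\le n$ is at most $\kappa n$ for all cells. For a given cell, either $Z_n(B)<e^{-KN}$, or the conclusion of \eqref{eq:cell} holds for all $i\le n$. In both cases, \eqref{eq:lip} and \eqref{eq:chain} yield
\[
-N^{-1}\log Z_n(B)\ge\min\{K,\ \alpha R(p_B)+J(\theta_B)\}-(1+4\alpha)\kappa-o(1).
\]
Choose $(1+4\alpha)\kappa<\eps/4$, sum over the cells and add $Z_n(\Omega^c)\le e^{-KN}$. With probability tending to one,
\begin{equation}\label{eq:upper}
Z_n\le e^{-N(\Phi_d(\alpha)-\eps/4)},\qquad Z_n(\mathcal G^c)\le e^{-N(\Phi_d(\alpha)+3\eps/4)}.
\end{equation}

\emph{Step 2: lower bound.} The conclusion of this step does not involve $\rho$ or $\delta$, so we may choose them anew. Let $\theta^0$ be an $\eps/8$-minimizer from Lemma~\ref{lm:finite}, placed on the first units of each hidden layer, and take $\delta<\delta_1$. Let $B$ be the set of $\omega\in\Omega$ whose skeleton has the same edges as $\theta^0$, with weights and active biases within $\delta'$ of those of $\theta^0$. For small fixed $\delta'\le1$, \eqref{eq:cell} applies with $p_B=p_{\theta^0}$. We claim that
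\begin{equation}\label{eq:mass}
\log\Pi(B)\ge-N(J(\theta^0)+o(1)).
\end{equation}

Let $\mathcal A$ be the following event. On each edge of $\theta^0$, the entry of $A$ has the sign of $\Theta^0_{uv}$ and modulus in $[|\Theta^0_{uv}|,|\Theta^0_{uv}|+\delta')$. All other raw weights have modulus at most $T$. By regular variation, $\log\Pi(\mathcal A)=-N(J(\theta^0)+o(1))$.

Modify $\Pi(\cdot|\mathcal A)$ layer by layer: for each active unit, draw $b_u$ so that the skeleton bias $a_u$ is uniform on $(a_u^0-\delta',a_u^0+\delta')$. The entries of $A^{(\ell)}-\Theta^{(\ell)}$ are independent and centered, with variance $O(1/d)$. By induction on $\ell$, the means of $\E|h^{(\ell)}|^2/d$ and of the modified $b_u^2$ are therefore bounded. So with probability at least $1/2$, all modified biases are bounded by a constant. On that event, the density of the modified law with respect to $\Pi(\cdot|\mathcal A)$ is bounded by a constant depending on $\delta'$. Hence the required skeletons have prior mass at least $c\,\Pi(\mathcal A)$. Removing $\Omega^c$ does not change the exponent, because $J(\theta^0)\le K-1$. This proves \eqref{eq:mass}.

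On $B$, the function $f_\omega$ is $C$-Lipschitz with bounded mean. So $p_{\theta^0}$ and all $q_{B,i}$ lie in a class $\mathcal C(M)$, with $M$ independent of $\rho$, $\delta$ and $\delta'$. Choose $\rho$ so that the conclusion of \eqref{eq:cell} implies $R(q_{B,i})\le R(p_{\theta^0})+\eps/(16\alpha)$.

The martingale differences $\log q_{B,j-1}(z_j)+R(q_{B,j-1})$ have bounded variance. By Doob's inequality, with probability tending to one all their partial sums up to $n$ are $o(N)$. On this event, suppose that $Z_j(B)\ge e^{-KN}$ for all $j<i$, where $i\le n$. Then \eqref{eq:chain} and \eqref{eq:mass} give
\[
-N^{-1}\log Z_i(B)\le J(\theta^0)+\alpha R(p_{\theta^0})+\eps/16+o(1)\le\Phi_d(\alpha)+\eps/4<K.
\]
By induction on $i$, with probability tending to one,
\begin{equation}\label{eq:lower}
Z_n\ge e^{-N(\Phi_d(\alpha)+\eps/4)}.
\end{equation}
Together, \eqref{eq:upper} and \eqref{eq:lower} prove (i) and $\Pi_n(\mathcal G^c)\le e^{-\eps N/2}$. Also $\Pi_n\le e^{KN}\Pi$, so Theorem~\ref{thm:skeleton} gives the bound on $\hat p_n$. The number of edges is $O(\delta^{-\beta})$ because $J\le K$ on $\mathcal G$. This proves (ii).

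\emph{Step 3: the learning curve.} Put $\bar R=\Phi'(\alpha)$ and fix a new $\kappa\in(0,1)$. Every $\eps$-minimizer satisfies
\[
\Phi_d(\alpha\pm t)\le\Phi_d(\alpha)+\eps\pm tR(p_\theta).
\]
Choosing $t$ and then $\eps$ small, we get $|R(p_\theta)-\bar R|\le\kappa$ for all $\eps$-minimizers and large $d$. We use the set $\mathcal G$ and the cells of Step~1 for this $\eps$.

Let $\bar p=\int p_{\theta_\delta(\omega)}\dd\Pi_n(\omega|\mathcal G)$. By Lemma~\ref{lm:risk}(ii) and the definition of $\Omega$, the predictors $\bar p$, $q_{\mathcal G,n}$ and $p_B$ for $B\subset\mathcal G$ lie in a class $\mathcal C(M)$, with $M$ independent of $\delta$. With probability tending to one, $Z_n(\mathcal G)\ge e^{-KN}$, and so $\|q_{\mathcal G,n}-\bar p\|_2\le\rho$. Moreover $\hat p_n\ge\Pi_n(\mathcal G)\,q_{\mathcal G,n}$, and $R(\bar p)\le\bar R+\kappa$ by Jensen's inequality. For small $\rho$ it follows that
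\begin{equation}\label{eq:curveup}
R(\hat p_n)\le\bar R+2\kappa\quad\text{with probability tending to one.}
\end{equation}

For the reverse inequality, choose $\tau>0$ with $R^\tau\ge R-\kappa$ on $\mathcal C(M)$. Treat $\Omega^c$ as one more cell, with $p_B=1$. Add an observation $z=z_{n+1}$, and note that
\[
\Pi_{n+1}(B)=\Pi_n(B)\,q_{B,n}(z)/\hat p_n(z).
\]
The convexity of $t\mapsto t\log(t+\tau)$ gives
\begin{equation}\label{eq:loo}
\log(\hat p_n(z)+\tau)\le\sum_B\Pi_{n+1}(B)\log(q_{B,n}(z)+\tau)\le\sum_B\Pi_{n+1}(B)\log(p_B(z)+\tau)+\frac Y\tau,
\end{equation}
where $Y=\sum_B\Pi_{n+1}(B)|q_{B,n}(z)-p_B(z)|\le1$.

By \eqref{eq:lower}, $\Omega^c$ and the cells with $Z_n(B)<e^{-KN}$ have total posterior mass $o_\PP(1)$. The other cells satisfy the conclusion of \eqref{eq:cell}. Hence, for any fixed $\tau'\in(0,1/4)$,
\[
\EE Y\le\PP(\hat p_n(z)<\tau')+\frac{2\rho}{\tau'}+o(1)\le\frac{C_M}{\log^2(2\tau')}+\frac{2\rho}{\tau'}+o(1).
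\]
The second inequality uses $\hat p_n\ge\Pi_n(\mathcal G)q_{\mathcal G,n}$ and Lemma~\ref{lm:risk}(i). Choose $\tau'$ and then $\rho$ so that $\EE Y\le\kappa\tau+o(1)$.

The weights $\Pi_{n+1}(B)$ are symmetric in $z_1,\dots,z_{n+1}$. In the expectation of the last sum in \eqref{eq:loo}, we may therefore replace $\log(p_B(z)+\tau)$ by its average over the $n+1$ observations. By Hoeffding's inequality, this average is $-R^\tau(p_B)+o_\PP(1)$, uniformly over the $e^{o(N)}$ cells. Since $\Pi_{n+1}(\mathcal G)\to1$ in probability, we obtain
\[
\EE R^\tau(\hat p_n)\ge\bar R-3\kappa-o(1).
\]
The variable $R^\tau(\hat p_n)$ is bounded and is at most $R(\hat p_n)$. With \eqref{eq:curveup}, Markov's inequality gives $\PP(R(\hat p_n)<\bar R-\sqrt\kappa)\le5\sqrt\kappa+o(1)$. As $\kappa$ is arbitrary, (iii) follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transition}]
Given the coordinates beyond the $k$-th, a noisy network becomes a network on the first $k$ inputs with shifted first-layer biases. For some value of those coordinates its risk is at most $R(p_\theta)$, and its cost is at most $J(\theta)$. So it suffices to consider networks on $k$ inputs, and $\Phi_d$ does not depend on $d$.

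\emph{Lower bound on $\alpha_c$.} The function $\log p(y|\cdot)$ is 1-Lipschitz. Hence $\log p_\theta$ is Lipschitz in $x$ with constant
\[
\prod_{\ell}\|\Theta^{(\ell)}\|_F\le\eta^{-L/2}J(\theta)^{1/\beta_*}.
\]
The predictor $p_\theta(0,y)$ has risk at least $R_0$. So the gain $\Gamma=R_0-R(p_\theta)$ is at most $\sqrt k\,\eta^{-L/2}J(\theta)^{1/\beta_*}$. For $\Gamma>0$ this reads
\begin{equation}\label{eq:gain}
J(\theta)/\Gamma\ge(\eta^L/k)^{\beta_*/2}\,\Gamma^{\beta_*-1}.
\end{equation}
Since $\Gamma\le\log2<1$ and $\beta_*<1$, we get $\alpha_c\ge(\eta^L/k)^{\beta_*/2}$.

\emph{Upper bound on $\alpha_c$.} The link $f\mapsto\E p(1|f+\xi^{(L+1)})$ is an increasing bijection from $\R$ onto $(0,1)$, and its log-loss is 1-Lipschitz. Noiseless ReLU networks with $L$ hidden layers are dense in $L^1(\mathcal N(0,I_k))$. So for any $\eps>0$, one of them has risk at most $R_*+\eps$ under this link.

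By homogeneity, we can multiply its pre-activations in hidden layer $\ell$ by
\[
t_\ell=t\,\eta^{(L+1-\ell)/(2L+2)}\ge t
\]
without changing its output. This multiplies $\Theta^{(\ell)}$ by $t_\ell/t_{\ell-1}$, where $t_0=t_{L+1}=1$. The hidden noise now changes the output by $O(1/t)$ in $L^4$. For large $t$, independent of $\eta$, the noisy network has risk at most $R_*+2\eps$. Each of its layers costs at most $C_\eps\eta^{L\beta_*/2}$. Taking $2\eps<R_0-R_*$ completes (i). Letting $\eps\to0$ shows that $\Phi(\alpha)/\alpha\to R_*$, and (iii) follows from $R_*\le\Phi'(\alpha)\le\Phi(\alpha)/\alpha$.

\emph{The jump.} A network without edges attains the risk $R_0$. So $\Phi(\alpha)=\alpha R_0$ for $\alpha\le\alpha_c$. Let $\alpha_c<\alpha'<\min\{\alpha,2\alpha_c\}$, and take $\theta$ with $\Gamma>0$ and $J(\theta)\le\alpha'\Gamma$. By \eqref{eq:gain} and (i), $\Gamma\ge\Gamma_0$ for a constant $\Gamma_0>0$ independent of $\eta$. Thus $\Phi(\alpha)\le\alpha R_0-(\alpha-\alpha')\Gamma_0$. Let $\alpha'\downarrow\alpha_c$ and use concavity to get (ii).
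\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Take $N=d^{1-\eps/2}$ and $T=\log d$. Parts (i) and (iii) of Lemma~\ref{lm:weights} are unchanged. Now $\Lambda(t)\ge t^2/2\sigma_w^2$. So on $\{\Sigma\le KN\}$, the matrix $V$ has at most $N$ nonzero entries and $\|V\|_F^2\le CN/d\to0$. The skeleton has no edges and $\|\Delta\|_F\to0$. The proof of Theorem~\ref{thm:skeleton} therefore applies as written.

By Jensen's inequality, $0\le\EE[-\log Z_n]\le n\int R(p_\omega)\dd\Pi\le Cn=o(N)$. So $\Pi_n\le e^N\Pi$ with probability tending to one. Then $\|\hat p_n-q\|_2=o(1)$ for a probability vector $q(y)$ that does not depend on $x$. For each $\tau>0$,
\[
R(\hat p_n)\ge R^\tau(q)-o(1)\ge R_0-\log(1+2\tau)-o(1).\qedhere
\]
\end{proof}

\end{document}
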